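# Polynomial-Time Exploration with Linear Memory in Uniformly Mixing Linear MDPs via Differential TD(λ)

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that on-policy Differential TD(λ) is a sufficient basis for average-reward control with linear function approximation, including exploration. We consider linear MDPs with $d$ features and $A$ actions in which time averages under every policy settle within $\tau$ steps. We make no assumption about which states or features a policy visits. Our algorithm adds one randomized novelty vector and a slowly changing softmax policy to Differential TD(λ). It uses constant step sizes, stores $O(d)$ numbers, and takes $O(dA)$ time per step. For every $\lambda\in[0,1)$, its expected reward rate is within $\epsilon$ of optimal over every sufficiently long window of its life. The required length is polynomial in $d$, $A$, $\tau$, $1/\epsilon$ and $1/(1-\lambda)$, and does not depend on the number of states. To our knowledge, earlier polynomial guarantees of this generality all need at least quadratic memory, even in the episodic special case. The degree of our polynomial is very large.

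**Keywords:** reinforcement learning; exploration; eligibility traces; continuing problems; average reward

## 1 Motivation

How much must an agent remember in order to explore? It seems to need a record of where it has been. With a table of values, a visit count fits beside each entry. With $d$ overlapping features, the usual record is a $d\times d$ covariance matrix, which is far larger than the value function. An agent that can only just afford its features cannot afford that matrix.

Temporal-difference (TD) methods suit such an agent. Building on Tsitsiklis and Van Roy (1999) and Wan et al. (2021), Naik and Sutton (2022) introduced Differential TD(λ), which makes multi-step predictions in continuing problems at $O(d)$ cost. Their larger aim was control with function approximation, and they saw on-policy prediction as a step towards off-policy learning. The off-policy route has proved delicate: even the tabular one-step algorithm can diverge with a global step size (Antrobius & Zhang 2026). We ask whether the on-policy algorithm is already enough.

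In the tabular case, efficient exploration with memory about the size of the table is known (e.g., Zhang & Xie 2023). For linear function approximation, existing guarantees fall into two groups.

The first group explores efficiently but keeps large records. Optimistic least-squares methods store covariance matrices and past transitions, in both episodic problems (Jin et al. 2020) and average-reward problems (Wei et al. 2021, Hong et al. 2025). PC-PG keeps a set of past policies and their covariance (Agarwal et al. 2020a). Optimistic NPG is on-policy, but builds its policy from many covariance-based bonuses (Liu et al. 2023). Zanette and Wainwright (2022) come closest to our goal. They discard the transitions, but retain matrices and past policies.

The second group relies on favorable visitation. Politex requires every policy to excite all feature directions, or an exploratory policy to be supplied (Abbasi-Yadkori et al. 2019a, 2019b). Hu et al. (2022) and Ju and Lan (2025) analyze single-trajectory actor–critic methods without bonuses, with bounds that depend on visitation properties of the particular MDP.

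This paper obtains a polynomial guarantee with linear memory and no visitation assumption. The idea is to let the policy serve as the record. We reward the agent for features that are unusual *under its current policy*. This reward is the gradient of a bounded function of that policy's state distribution, which prevents endless cycles of forgetting and rediscovery. A single random vector estimates the reward without bias, so no matrix is needed. The improvement is in memory and computation per step. The first group has much better sample bounds, and some of its average-reward results need no mixing assumption.

The ingredients have precedents. Measuring novelty by regression on random targets appears in Osband et al. (2018), Burda et al. (2019), and Ash et al. (2022). Hazan et al. (2019) and Mutný et al. (2023) explore by optimizing a concave function of the state distribution. Our policy update is an entropy-regularized natural policy gradient step (see Cen et al. 2022). Our contribution is the proof that one slowly changing policy, evaluated only on-policy, suffices.

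## 2 Background

The environment is a finite MDP with states $\mathcal S$, $A\ge2$ actions, and rewards in $[0,1]$ with means $r(s,a)$. In state $s$, the agent sees a feature vector $\mathbf x(s,a)\in\mathbb R^d$ for each action. For $f:\mathcal S\to\mathbb R$, let $(Pf)(s,a)\doteq\mathbb E[f(S_{t+1})\mid S_t=s,A_t=a]$. Unmarked norms are Euclidean. We use the linear MDP model of Jin et al. (2020).

**Assumption 1.** *We have $\|\mathbf x(s,a)\|\le1$. There are an unknown vector $\mathbf w_r$ and an unknown linear map $\boldsymbol\psi$ such that, for all $f$, $s$, $a$,*

$$r(s,a)=\mathbf x(s,a)^\top\mathbf w_r,\qquad (Pf)(s,a)=\mathbf x(s,a)^\top\boldsymbol\psi(f),\qquad \|\mathbf w_r\|\le\sqrt d,\qquad \|\boldsymbol\psi(f)\|\le\sqrt d\,\|f\|_\infty .$$

A stationary policy $\pi$ has transition matrix $P_\pi$ and expected reward vector $r_\pi$.

**Assumption 2.** *There is an integer $\tau\ge1$ such that every stationary policy $\pi$ has a state distribution $\mu_\pi$ with*

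$$\Big|\sum_{t<m}(P_\pi^tf)(s)-m\,\mu_\pi^\top f\Big|\le\tau\qquad\text{for all } s,\ m,\text{ and } f:\mathcal S\to[0,1].$$

Then $\mu_\pi$ is the unique stationary distribution. The reward rate is $r(\pi)\doteq\mu_\pi^\top r_\pi$, and the optimal rate is $r^*\doteq\max_\pi r(\pi)$.

A uniform bound on mixing times implies Assumption 2. It also holds if, under every policy and from every state, the process restarts from a fixed distribution within $\tau$ expected steps. The assumption allows periodic chains, and it allows $\mu_\pi(s)$ to be exponentially small or zero. Features may be linearly dependent.

## 3 Curious Differential Sarsa(λ): Algorithm and Guarantee

Fix an accuracy $\epsilon\in(0,1]$ and $\lambda\in[0,1)$. The algorithm uses the constants

$$\epsilon_0\doteq\frac{\epsilon}{10},\qquad \zeta\doteq\frac{\epsilon_0}{2\tau+1},\qquad \omega\doteq\frac{\epsilon_0}{\ln A},\qquad M\doteq\Big\lceil\frac{\tau+2}{\epsilon_0}\Big\rceil,$$

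$$B\doteq\frac{dA(M+2)^3}{\epsilon_0^2},\qquad \kappa\doteq\frac{\epsilon_0}{Bd},\qquad W\doteq\sqrt d\,(\tau+2)(Bd+2).$$

An integer $n\ge4$ determines the two step sizes, $\alpha\doteq n^{-1/2}$ and $\beta\doteq n^{-3}$.

A vector $\boldsymbol\theta\in\mathbb R^d$ defines a softmax distribution, a policy, and an entropy reward:

$$\sigma_\theta(a|s)\propto e^{\boldsymbol\theta^\top\mathbf x(s,a)/\omega},\qquad \pi_\theta\doteq(1-\zeta)\sigma_\theta+\frac\zeta A,\qquad h_\theta(s)\doteq-(1-\zeta)\,\omega\sum_a\sigma_\theta(a|s)\ln\sigma_\theta(a|s).$$

Note that $0\le h_\theta\le\epsilon_0$. Let $\mathbf X(s)\doteq\frac1A\sum_a\mathbf x(s,a)\mathbf x(s,a)^\top$. This matrix is never formed, since its product with a vector takes $O(dA)$ operations.

Whenever $t$ is a multiple of $n$, the agent draws a fresh vector $\boldsymbol\xi$ uniformly from $\{-1,1\}^d$. At every step it observes $R_{t+1}$ and $S_{t+1}$ and draws $A_{t+1}\sim\pi_{\theta_t}(\cdot|S_{t+1})$. With $\mathbf x_t\doteq\mathbf x(S_t,A_t)$, it computes

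$$C_{t+1}\doteq B\,\mathbf u_t^\top\mathbf X(S_{t+1})\mathbf u_t+h_{\theta_t}(S_{t+1}),\tag{1}$$

$$\delta_t\doteq R_{t+1}+C_{t+1}-\bar R_t+\mathbf w_t^\top\mathbf x_{t+1}-\mathbf w_t^\top\mathbf x_t,\tag{2}$$

$$\mathbf z_t\doteq\lambda\mathbf z_{t-1}+\mathbf x_t,\qquad \mathbf w_{t+1}\doteq\Pi_W(\mathbf w_t+\alpha\delta_t\mathbf z_t),\qquad \bar R_{t+1}\doteq\bar R_t+\alpha\delta_t,\tag{3}$$

$$\mathbf u_{t+1}\doteq\mathbf u_t-\alpha\big[\mathbf X(S_{t+1})\mathbf u_t+\kappa(\mathbf u_t-\boldsymbol\xi)\big],\tag{4}$$

$$\boldsymbol\theta_{t+1}\doteq\boldsymbol\theta_t+\beta(\mathbf w_t-\boldsymbol\theta_t).\tag{5}$$

Here $\Pi_W$ is the projection onto the ball of radius $W$. Apart from that safeguard, (2)–(3) are on-policy Differential TD(λ), applied to state–action features and the reward $R+C$. Update (4) erases the random vector along directions that the agent often sees. What remains of it produces the bonus in (1).

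We call the agent's variables *admissible* if

$$\|\mathbf w\|,\|\boldsymbol\theta\|\le W,\qquad \|\mathbf u\|\le\sqrt d,\qquad \|\mathbf z\|\le\frac1{1-\lambda},\qquad |\bar R|\le3W.$$

Zero is admissible, and the updates preserve admissibility on any data with rewards in $[0,1]$ and features of norm at most one. Indeed, $\|\mathbf u_{t+1}\|\le(1-\alpha\kappa)\|\mathbf u_t\|+\alpha\kappa\sqrt d$. Also, $\bar R_{t+1}$ is a convex combination of $\bar R_t$ and a number of magnitude at most $Bd+2+2W\le 3W$. The other bounds are immediate.

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Let Assumptions 1 and 2 hold, let*

$$K\doteq\frac{dA\tau}{\epsilon(1-\lambda)},$$

*and run (1)–(5) with $n\ge K^{c_0}$ from any admissible initialization. Then, for every time $t_0$ and every $T\ge n^4$,*

$$\mathbb E\Big[\frac1T\sum_{t=t_0}^{t_0+T-1}R_{t+1}\ \Big|\ \text{history up to }t_0\Big]\ \ge\ r^*-\epsilon .$$

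*The algorithm keeps $6d+O(1)$ numbers between steps and uses $O(dA)$ operations per step.*

Section 4 gives the proof. We first note some consequences.

**Episodic problems are included:** Consider an episodic linear MDP with horizon $H$, a fixed start distribution, and $d$ features per stage. It is a continuing linear MDP with $dH$ features and $\tau=H$. It can therefore be learned in polynomial time with $O(dH)$ stored numbers, the size of one action-value function.

**The agent recovers from change:** The proof uses nothing about the time before $t_0$ except admissibility. The guarantee thus applies after an unannounced switch to another MDP satisfying the assumptions with the same features and $\tau$. It also tolerates slight misspecification. Suppose that, throughout a window of length $T$, the conditional law of each transition is within total variation $\epsilon/T$ of such an MDP. Coupling the two processes gives the bound $r^*-2\epsilon$.

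**The exploration is not due to dithering:** Consider a chain of $H$ states with two actions and one-hot features. In each state, one action advances and the other returns to the start. Advancing from the last state pays $1$ and returns to the start, and all other rewards are zero. Here $d=2H$, $\tau=H$, and $r^*=1/H$, so Theorem 1 gives half the optimal rate in time polynomial in $H$. Now delete the first term of (1), and begin in the start state with $\mathbf w=\boldsymbol\theta=\mathbf 0$ and $\bar R=(1-\zeta)\epsilon_0$. All TD errors vanish until the first reward, so the policy stays uniform. That reward arrives within $T$ steps with probability at most $T2^{-H}$.

## 4 Proof of the Guarantee

We define a gap between the policy's weights and its own bonus-augmented action values, measured only on its own state distribution. Lemma 2 shows that a small gap implies a near-optimal policy. Lemma 3 finds a bounded function that the ideal update increases whenever the gap is large. Lemma 4 shows that the algorithm makes nearly the ideal update on average.

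Throughout, $O_K(a)$ denotes a quantity whose magnitude is surely at most $K^Ca$ for an absolute constant $C$. The constants $\epsilon_0,\zeta,\omega,M,B,\kappa,W$ and their reciprocals are $O_K(1)$. The notation never hides $n$, $T$, or $|\mathcal S|$.

### 4.1 Preliminaries

Fix a policy $\pi$ and write $\mu\doteq\mu_\pi$. Let $\|f\|_\mu^2\doteq\sum_s\mu(s)f(s)^2$, and let $Z\doteq(I-P_\pi+\mathbf 1\mu^\top)^{-1}$ be the fundamental matrix. Let $\mathcal H_t$ be the history through $A_t$, including the current $\boldsymbol\xi$.

**Lemma 1.** *Under Assumption 2:*

1. *The vector $v=Z(f-(\mu^\top f)\mathbf 1)$ satisfies $\|v\|_\infty\le\tau(\max f-\min f)$. Hence $\|Z\|_{\infty\to\infty}\le2\tau+1$.*
2. *If $\mu^\top v=0$, then $\|v\|_\mu\le16\tau\|(I-P_\pi)v\|_\mu$.*
3. *Let $A_1,A_2,\dots$ be drawn from $\pi$. Let $\phi_t:\mathcal S\to\mathbb R$ be determined by $\mathcal H_t$, with $\|\phi_t\|_\infty\le a$ and $\|\phi_{t+1}-\phi_t\|_\infty\le a'$. Then*

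$$\Big|\mathbb E\sum_{t<n}\big(\phi_t(S_{t+1})-\mu^\top\phi_t\big)\Big|\le2\tau(2a+na').$$

*Proof.* For part 1, $\mu^\top v=0$ and $v-P_\pi^mv=\sum_{t<m}P_\pi^t(f-(\mu^\top f)\mathbf 1)$. Assumption 2 bounds the right side by $\tau(\max f-\min f)$. Average over $m$ and use that the Cesàro averages of $P_\pi^mv$ tend to zero.

For part 2, let $m=16\tau$ and $Q=\frac1m\sum_{t<m}P_\pi^t$. The matrix of absolute values $|Q-\mathbf 1\mu^\top|$ has row sums at most $2\tau/m$, and $\mu^\top|Q-\mathbf 1\mu^\top|\le2\mu^\top$. Cauchy–Schwarz in each row gives $\|Qv\|_\mu^2\le(4\tau/m)\|v\|_\mu^2=\|v\|_\mu^2/4$. Since $P_\pi$ is nonexpansive in $\|\cdot\|_\mu$, we also have $\|v-Qv\|_\mu\le\frac m2\|(I-P_\pi)v\|_\mu$. The triangle inequality gives the claim.

Part 3 is the standard Poisson-equation argument (Benveniste et al. 1990). With $f_t=Z(\phi_t-(\mu^\top\phi_t)\mathbf 1)$, the $t$-th term has the same expectation as $f_t(S_{t+1})-f_t(S_{t+2})$. Sum by parts and apply part 1. □

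Now fix $\boldsymbol\theta$ with $\|\boldsymbol\theta\|\le W$, and drop it from $\pi$, $\sigma$, and $h$. Define

$$\boldsymbol\Sigma\doteq\sum_s\mu(s)\mathbf X(s),\qquad \mathbf N\doteq\kappa(\boldsymbol\Sigma+\kappa\mathbf I)^{-1},\qquad b(s)\doteq\frac BA\sum_a\|\mathbf N\mathbf x(s,a)\|^2 .$$

The fixed point of the mean update (4) is $\mathbf N\boldsymbol\xi$. Its bonus $b^\xi(s)\doteq B\,\boldsymbol\xi^\top\mathbf N\mathbf X(s)\mathbf N\boldsymbol\xi$ lies in $[0,Bd]$, and its mean over $\boldsymbol\xi$ is $b(s)$.

For any extra reward $c:\mathcal S\to[0,Bd+1]$, define

$$g[c]\doteq\mu^\top(r_\pi+c),\qquad v[c]\doteq Z(r_\pi+c-g[c]\mathbf 1),\qquad \mathbf w[c]\doteq\mathbf w_r+\boldsymbol\psi(v[c]-g[c]\mathbf 1).$$

These are affine in $c$, and $\|\mathbf w[c]\|\le W$ by Lemma 1. With $q(s,a)=\mathbf x(s,a)^\top\mathbf w[c]$, they satisfy the Bellman equations

$$q=r-g+Pv,\qquad v(s)=c(s)+\sum_a\pi(a|s)q(s,a).\tag{6}$$

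The action values stay linear because the extra reward depends only on the state.

Define two seminorms on $\mathbb R^d$:

$$\|\mathbf y\|_\theta^2\doteq\sum_s\mu(s)\operatorname{Var}_{a\sim\text{uniform}}\big[\mathbf y^\top\mathbf x(s,a)\big],\qquad |\mathbf y|_\theta^2\doteq\sum_s\mu(s)\operatorname{Var}_{a\sim\sigma(\cdot|s)}\big[\mathbf y^\top\mathbf x(s,a)\big].$$

They satisfy $|\mathbf y|_\theta^2\le A\|\mathbf y\|_\theta^2\le A\|\mathbf y\|^2$. Write $\langle\cdot,\cdot\rangle_\theta$ for the bilinear form of $\|\cdot\|_\theta$. The ideal weights, the ideal update, and the *gap* are

$$\mathbf w^*\doteq\mathbf w[b+h],\qquad \boldsymbol\Delta\doteq\mathbf w^*-\boldsymbol\theta,\qquad G(\boldsymbol\theta)\doteq\|\boldsymbol\Delta\|_\theta^2 .$$

In Sections 4.2 and 4.3, $g$, $v$, and $q$ refer to $c=b+h$. Finally, $\pi\ge\zeta/A$, Jensen's inequality, and stationarity give, for every $f$,

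$$\sum_s\mu(s)\frac1A\sum_a(Pf)(s,a)^2\le\|f\|_\mu^2/\zeta .\tag{7}$$

### 4.2 A Small Gap Implies Near-Optimality

**Lemma 2.** *Let $G_0\doteq\epsilon_0^2\zeta\kappa/A$. If $G(\boldsymbol\theta)\le G_0$, then $r(\pi_\theta)\ge r^*-7\epsilon_0$.*

The proof combines an escape argument in the style of Kearns and Singh (2002) with the one-step-back device of Agarwal et al. (2020b). Value errors can be much larger than the bonus, so we truncate them at a level that does not depend on $B$.

*Proof.* **The comparison policy.** Let $\pi^*$ be optimal and let $\pi'\doteq(1-\zeta)\pi^*+\zeta/A$. By Lemma 1, the ordinary differential action values of $\pi^*$ differ across actions by at most $2\tau+1$. The performance-difference identity then gives $r(\pi')\ge r^*-\zeta(2\tau+1)=r^*-\epsilon_0$.

The eigenvalues of $\mathbf N\boldsymbol\Sigma\mathbf N$ are at most $\kappa/4$, so $\mu^\top b=B\operatorname{tr}(\mathbf N\boldsymbol\Sigma\mathbf N)\le\epsilon_0$. Therefore

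$$0\le g\le r(\pi)+2\epsilon_0\le2.\tag{8}$$

Let $\rho(s)\doteq\max_a\boldsymbol\Delta^\top\mathbf x(s,a)-\min_a\boldsymbol\Delta^\top\mathbf x(s,a)$. Then $\|\rho\|_\mu^2\le2AG$. The mean of $\boldsymbol\theta^\top\mathbf x(s,\cdot)$ under $\sigma$ is within $\omega\ln A=\epsilon_0$ of its maximum. Hence, by (6),

$$r_{\pi'}+P_{\pi'}v-v=g-b-h+(1-\zeta)\sum_a(\pi^*-\sigma)(a|\cdot)\,q(\cdot,a)\le g+\epsilon_0+\rho .\tag{9}$$

**States of low value have familiar features.** Let $\tilde v\doteq v-\min v$ and $\mathcal L\doteq\{s:\tilde v(s)<M\}$. By (6) and (8),

$$b+P_\pi\tilde v\le\tilde v+2.\tag{10}$$

So for $s\in\mathcal L$ and every action, $\|\mathbf N\mathbf x(s,a)\|^2\le A(M+2)/B$.

Let $\bar\rho\doteq\min(\rho,M+1)$ and $\mathbf y\doteq\boldsymbol\psi(\bar\rho)$. Then $\|\mathbf y\|\le\sqrt d(M+1)$, and (7) gives $\mathbf y^\top\boldsymbol\Sigma\mathbf y\le2AG/\zeta$. We have $\mathbf I=\mathbf N+(\boldsymbol\Sigma+\kappa\mathbf I)^{-1}\boldsymbol\Sigma$, and $(\boldsymbol\Sigma+\kappa\mathbf I)^{-1}\boldsymbol\Sigma^{1/2}$ has operator norm at most $1/(2\sqrt\kappa)$. For $s\in\mathcal L$ and every action, it follows that

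$$(P\bar\rho)(s,a)=\mathbf x(s,a)^\top\mathbf y\le(M+1)\sqrt{\frac{dA(M+2)}B}+\sqrt{\frac{AG}{2\zeta\kappa}}\le2\epsilon_0.\tag{11}$$

**Following the comparison policy.** Let $\bar v\doteq\min(\tilde v,M)$. On $\mathcal L$, the quantity $r_{\pi'}+P_{\pi'}\bar v-\bar v$ is at most the left side of (9), and also at most $M+1$. Thus

$$r_{\pi'}+P_{\pi'}\bar v-\bar v\le g+\epsilon_0+\bar\rho\qquad\text{on }\mathcal L.\tag{12}$$

Take a state $s^-$ with $\tilde v(s^-)=0$. Draw $S_0\sim P_\pi(s^-,\cdot)$ and follow $\pi'$ from there. Let $U$ be the smaller of $M$ and the first time $t\ge0$ with $S_t\notin\mathcal L$.

By (10), $\mathbb E\bar v(S_0)\le2$. On the event $t<U$, the predecessor of $S_t$ lies in $\mathcal L$, where the predecessor of $S_0$ is $s^-$. So (11) gives $\mathbb E[\bar\rho(S_t)\mathbb 1\{t<U\}]\le2\epsilon_0$. Summing (12) up to time $U$ yields

$$\mathbb E\Big[\sum_{t<U}r_{\pi'}(S_t)+\bar v(S_U)\Big]\le2+M(g+3\epsilon_0).$$

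If $U<M$, then $\bar v(S_U)=M$, which is at least the sum of the remaining rewards. The left side is therefore at least $\mathbb E\sum_{t<M}r_{\pi'}(S_t)\ge Mr(\pi')-\tau$. Dividing by $M$ gives $r(\pi')\le g+4\epsilon_0\le r(\pi)+6\epsilon_0$. □

### 4.3 A Potential for the Ideal Update

**Lemma 3.** *There is a smooth function $\Phi$ such that, on the ball $\|\boldsymbol\theta\|\le W$:*

1. *$\Phi$ and its Hessian are $O_K(1)$;*
2. *$\nabla\Phi^\top\mathbf y=O_K(\|\mathbf y\|_\theta)$ for every $\mathbf y$;*
3. *$\nabla\Phi^\top\boldsymbol\Delta\ge2G-\epsilon_0G_0$.*

*Proof.* We build $\Phi$ from the gap and from

$$F(\boldsymbol\theta)\doteq\mu^\top(r_\pi+h)-B\kappa\operatorname{tr}\mathbf N .$$

A dot denotes the derivative with respect to $\boldsymbol\theta$ in a direction $\mathbf y$. Direct differentiation gives

$$\dot\pi(a|s)=\tfrac{1-\zeta}\omega\,\sigma(a|s)\,\mathbf y^\top\Big(\mathbf x(s,a)-\sum_{a'}\sigma(a'|s)\mathbf x(s,a')\Big),\qquad \dot h(s)=-\sum_a\dot\pi(a|s)\,\boldsymbol\theta^\top\mathbf x(s,a),$$

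$$\dot\mu^\top=\mu^\top\dot P_\pi Z,\qquad \dot Z=Z(\dot P_\pi-\mathbf 1\dot\mu^\top)Z,\qquad \dot{\mathbf N}=-\kappa^{-1}\mathbf N\dot{\boldsymbol\Sigma}\mathbf N.\tag{13}$$

The formulas for $\dot\mu$ and $\dot Z$ are classical (Schweitzer 1968).

**Smoothness.** Along unit directions, $\pi(\cdot|s)$ and $h(s)$ have first and second derivatives that are $O_K(1)$, uniformly in $s$. By (13), applied twice, and Lemma 1, the same holds for $\mu$ in the $\ell_1$ norm and for $Z$ in the $\infty\to\infty$ norm. It then holds for $\boldsymbol\Sigma$ and $\mathbf N$ in operator norm, for $b$, $g$, and $v$ in supremum norm, and for $\mathbf w^*$. The functions $F$ and $G$ are sums of products of these quantities, and their sums over states are weighted by $\mu$. So $F$, $G$, and their Hessians are $O_K(1)$.

**The derivative of $F$.** By (13), $-B\kappa\operatorname{tr}\dot{\mathbf N}=\dot\mu^\top b$ and $\dot\mu^\top(r_\pi+h+b)=\mu^\top\dot P_\pi v$. Using (6) and $\sum_a\dot\pi(a|s)=0$,

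$$\dot F=\sum_s\mu(s)\sum_a\dot\pi(a|s)\,\boldsymbol\Delta^\top\mathbf x(s,a)=\frac{1-\zeta}\omega\sum_s\mu(s)\operatorname{Cov}_{a\sim\sigma}\big[\mathbf y^\top\mathbf x(s,a),\,\boldsymbol\Delta^\top\mathbf x(s,a)\big].\tag{14}$$

The ideal update thus increases $F$, but the increase can be tiny when the softmax is saturated. We next show that in this case the gap shrinks instead.

**The derivative of $G$.** Let $\ell(s)\doteq\sum_a|\dot\pi(a|s)|$. By Cauchy–Schwarz, $\|\ell\|_\mu\le|\mathbf y|_\theta/\omega$. By (13),

$$\|\dot\mu\|_1\le(2\tau+1)\|\ell\|_\mu,\qquad \|\dot b\|_\infty\le(2B/\kappa)\|\dot\mu\|_1 .$$

Differentiating (6) gives

$$(I-P_\pi)\dot v=f-\dot g\mathbf 1,\qquad f(s)\doteq\dot b(s)+\sum_a\dot\pi(a|s)\,\boldsymbol\Delta^\top\mathbf x(s,a).$$

Hence $\dot g=\mu^\top f$, and $\|f\|_\mu\le\|\dot b\|_\infty+2W\|\ell\|_\mu=O_K(|\mathbf y|_\theta)$. Part 2 of Lemma 1 gives $\|\dot v-(\mu^\top\dot v)\mathbf 1\|_\mu=O_K(|\mathbf y|_\theta)$. Since $\mathbf x^\top\dot{\mathbf w}^*=P\dot v-\dot g$ and variances ignore constants, (7) gives $\|\dot{\mathbf w}^*\|_\theta=O_K(|\mathbf y|_\theta)$. Now

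$$\dot G=2\langle\boldsymbol\Delta,\dot{\mathbf w}^*-\mathbf y\rangle_\theta+\sum_s\dot\mu(s)\operatorname{Var}_{a\sim\text{uniform}}\big[\boldsymbol\Delta^\top\mathbf x(s,a)\big].$$

So there is a constant $L=O_K(1)$, independent of $\boldsymbol\theta$ and $\mathbf y$, with

$$\big|\dot G+2\langle\boldsymbol\Delta,\mathbf y\rangle_\theta\big|\le L|\mathbf y|_\theta .\tag{15}$$

**The potential.** Set

$$\Phi\doteq\frac{\omega L^2}{(1-\zeta)\epsilon_0G_0}\,F-G .$$

Part 1 follows from the smoothness bounds. Part 2 follows from (14), (15), and $|\mathbf y|_\theta\le\sqrt A\|\mathbf y\|_\theta$. For part 3, take $\mathbf y=\boldsymbol\Delta$:

$$\nabla\Phi^\top\boldsymbol\Delta\ge\frac{L^2|\boldsymbol\Delta|_\theta^2}{\epsilon_0G_0}-L|\boldsymbol\Delta|_\theta+2G\ge2G-\frac{\epsilon_0G_0}4 .\qquad\square$$

### 4.4 Differential TD(λ) Supplies the Ideal Update

A *block* is the run of $n$ steps that uses one draw of $\boldsymbol\xi$.

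**Lemma 4.** *Number the steps of a block $0,\dots,n-1$. Condition on the history just before its $\boldsymbol\xi$ is drawn, and let $\boldsymbol\theta=\boldsymbol\theta_0$. Then*

$$\big\|\,n^2\,\mathbb E[\boldsymbol\theta_n-\boldsymbol\theta]-\boldsymbol\Delta\,\big\|_\theta=O_K(n^{-1/8}).$$

The bound does not involve the smallest eigenvalue of the feature covariance, which may be zero. Its proof uses telescoping along the trajectory, in the spirit of Schapire and Warmuth (1996), and the Dirichlet-form view of TD (see Liu & Olshevsky 2021).

*Proof.* **Freezing the policy.** Within the block, $\boldsymbol\theta_t-\boldsymbol\theta=O_K(n^{-2})$. So by (5),

$$n^2(\boldsymbol\theta_n-\boldsymbol\theta)=\bar{\mathbf w}-\boldsymbol\theta+O_K(n^{-2}),\qquad \bar{\mathbf w}\doteq\frac1n\sum_{t<n}\mathbf w_t .$$

Consider the process with the same updates in which $A_1,\dots,A_n$ are drawn from $\pi=\pi_\theta$. Each action distribution changes by $O_K(n^{-2})$ in total variation. The two processes can therefore be coupled to agree except with probability $O_K(n^{-1})$, and their values of $\mathbb E\bar{\mathbf w}$ differ by $O_K(n^{-1})$. We analyze this second process, conditional on $\boldsymbol\xi$.

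**The novelty vector.** Let $\mathbf u^\xi\doteq\mathbf N\boldsymbol\xi$ and

$$\phi_t(s)\doteq(\mathbf u_t-\mathbf u^\xi)^\top\big[\mathbf X(s)\mathbf u_t+\kappa(\mathbf u_t-\boldsymbol\xi)\big].$$

Since $(\boldsymbol\Sigma+\kappa\mathbf I)\mathbf u^\xi=\kappa\boldsymbol\xi$, we have $\mu^\top\phi_t\ge\kappa\|\mathbf u_t-\mathbf u^\xi\|^2$. By (4),

$$\|\mathbf u_{t+1}-\mathbf u^\xi\|^2=\|\mathbf u_t-\mathbf u^\xi\|^2-2\alpha\phi_t(S_{t+1})+O_K(\alpha^2).$$

Sum over the block and apply part 3 of Lemma 1 with $a'=O_K(\alpha)$. This gives

$$\sum_{t<n}\mathbb E\|\mathbf u_t-\mathbf u^\xi\|^2=O_K(1/\alpha+n\alpha)=O_K(n^{1/2}).$$

Let $c\doteq b^\xi+h$, and let $\chi_t\doteq C_{t+1}-c(S_{t+1})$ be the error in the extra reward. Then $\chi_t=O_K(\|\mathbf u_t-\mathbf u^\xi\|+n^{-2})$. By Cauchy–Schwarz,

$$\sum_{t<n}\mathbb E|\chi_t|=O_K(n^{3/4}).\tag{16}$$

**The reward-rate estimate.** Let

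$$\mathbf D_t\doteq\mathbf w_t-\mathbf w[c],\qquad e_t\doteq\bar R_t-g[c],\qquad \eta_t\doteq\mathbf x_t^\top\mathbf D_t,$$

$$\nu_t\doteq R_{t+1}+c(S_{t+1})-g[c]+(\mathbf x_{t+1}-\mathbf x_t)^\top\mathbf w[c].$$

All four are $O_K(1)$, and $\mathbb E[\nu_t\mid\mathcal H_t]=0$ by (6). Because $\mathbf D_{t+1}-\mathbf D_t=O_K(\alpha)$,

$$\delta_t=\nu_t+\chi_t-e_t+\eta_{t+1}-\eta_t+O_K(\alpha).\tag{17}$$

Thus $\tilde e_t\doteq e_t-\alpha\eta_t$ obeys

$$\tilde e_{t+1}=(1-\alpha)\tilde e_t+\alpha\big(\nu_t+\chi_t+O_K(\alpha)\big).$$

Unroll this recursion. The $\nu$ terms are uncorrelated, so their contribution to each $\tilde e_t$ has second moment $O_K(\alpha)$. With (16), we obtain

$$\sum_{t<n}\mathbb E|e_t|=O_K\big(1/\alpha+n\sqrt\alpha+n^{3/4}\big)=O_K(n^{3/4}).\tag{18}$$

**The value weights.** Let $Y_t\doteq\mathbf z_t^\top\mathbf D_t$, which is $O_K(1)$ and determined by $\mathcal H_t$. The vector $\mathbf w[c]$ lies in the projection ball, so

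$$\|\mathbf D_{t+1}\|^2\le\|\mathbf D_t\|^2+2\alpha\delta_tY_t+O_K(\alpha^2).$$

Sum over the block and substitute (17). Using $\mathbb E[\nu_tY_t]=0$, (16), and (18),

$$-\mathbb E\sum_{t<n}Y_t(\eta_{t+1}-\eta_t)\le O_K(n^{3/4}).\tag{19}$$

The trace update gives $Y_{t+1}=\lambda Y_t+\eta_{t+1}+O_K(\alpha)$. So for $t\ge1$,

$$\eta_{t+1}-\eta_t=(Y_{t+1}-Y_t)-\lambda(Y_t-Y_{t-1})+O_K(\alpha).$$

We also have the identities

$$2Y_t(Y_{t+1}-Y_t)=Y_{t+1}^2-Y_t^2-(Y_{t+1}-Y_t)^2,$$

$$2Y_t(Y_t-Y_{t-1})=Y_t^2-Y_{t-1}^2+(Y_t-Y_{t-1})^2.$$

Substituting them into (19) and telescoping gives

$$\frac{1+\lambda}2\sum_{t<n}\mathbb E(Y_{t+1}-Y_t)^2=O_K(n^{3/4}).\tag{20}$$

Next, $Y_{t+1}-Y_t=\mathbf x_{t+1}^\top\mathbf D_t-(1-\lambda)Y_t+O_K(\alpha)$. Given $\mathcal H_t$ and $S_{t+1}$, the only randomness in the first two terms is the action $A_{t+1}$. Its distribution is at least $\zeta$ times the uniform one, so

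$$\mathbb E\big[(Y_{t+1}-Y_t)^2\mid\mathcal H_t,S_{t+1}\big]\ge\zeta\operatorname{Var}_{a\sim\text{uniform}}\big[\mathbf D_t^\top\mathbf x(S_{t+1},a)\big]-O_K(\alpha).$$

Apply part 3 of Lemma 1 to this variance, viewed as a function of the state. With (20), we get $\sum_{t<n}\mathbb E\|\mathbf D_t\|_\theta^2=O_K(n^{3/4})$. By Jensen's inequality,

$$\big\|\mathbb E[\bar{\mathbf w}\mid\boldsymbol\xi]-\mathbf w[b^\xi+h]\big\|_\theta=O_K(n^{-1/8}).$$

Finally, average over $\boldsymbol\xi$. Since $\mathbf w[\cdot]$ is affine and $\mathbb Eb^\xi=b$, the mean of $\mathbf w[b^\xi+h]$ is $\mathbf w^*$. □

### 4.5 Completing the Proof

*Proof of Theorem 1.* The window contains $J\ge T/n-2\ge n^3/2$ complete blocks that begin after $t_0$. Let $\boldsymbol\vartheta_j$ be the policy weights at the start of the $j$-th of these. All expectations are conditional on the history up to $t_0$.

We have $\boldsymbol\vartheta_{j+1}-\boldsymbol\vartheta_j=O_K(n^{-2})$. Taylor's theorem with Lemmas 3 and 4 gives

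$$\mathbb E\big[\Phi(\boldsymbol\vartheta_{j+1})-\Phi(\boldsymbol\vartheta_j)\big]\ge n^{-2}\Big(2\,\mathbb EG(\boldsymbol\vartheta_j)-\epsilon_0G_0-O_K(n^{-1/8})\Big).$$

Sum over $j$. Because $\Phi=O_K(1)$ and $n^2/J\le2/n$,

$$\frac1J\sum_j\mathbb EG(\boldsymbol\vartheta_j)\le\frac{\epsilon_0G_0}2+O_K(n^{-1/8})\le\epsilon_0G_0,$$

provided the absolute constant $c_0$ is large enough.

Reward rates lie in $[0,1]$, so Lemma 2 implies $r(\pi_\theta)\ge r^*-7\epsilon_0-G(\boldsymbol\theta)/G_0$ for every admissible $\boldsymbol\theta$. Hence

$$\frac1J\sum_j\mathbb E\,r(\pi_{\vartheta_j})\ge r^*-8\epsilon_0 .$$

By Assumption 2 and the coupling in Lemma 4, the conditional expected reward in block $j$ is at least $n\,r(\pi_{\vartheta_j})-O_K(1)$. At most $2n$ steps of the window lie outside these blocks. The expected reward rate over the window is therefore at least $r^*-8\epsilon_0-O_K(1/n)$. This is at least $r^*-\epsilon$ when $c_0$ is large enough.

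Between steps, the agent stores $\mathbf w,\boldsymbol\theta,\mathbf u,\mathbf z,\boldsymbol\xi,\mathbf x_t$, the scalar $\bar R$, its constants, and a counter. Action selection and updates (1)–(5) take $O(dA)$ operations. □

## 5 Conclusions and Future Work

In linear MDPs satisfying Assumption 2, an agent can explore in polynomial time with the same order of memory and computation as linear Sarsa(λ). It needs no off-policy learning, stored experience, or covariance matrix. On-policy Differential TD(λ) provides all the value estimation required, for every $\lambda<1$.

The result has clear limits. The exponent $c_0$ from our proof is far too large for the stated parameters to guide practice, and we report no experiments. The analysis permits any $\lambda<1$ but does not show a benefit from $\lambda>0$. Assumption 2 is used to make the potential independent of the agent's current state, and we do not know whether linear memory suffices in all weakly communicating linear MDPs.

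The main remaining question is how many samples the saving in memory really costs. It is open whether $O(d)$ memory is compatible with $\sqrt T$ regret.

## References

Abbasi-Yadkori, Y., Bartlett, P., Bhatia, K., Lazic, N., Szepesvári, Cs., & Weisz, G. (2019a). POLITEX: Regret Bounds for Policy Iteration Using Expert Prediction. *ICML*.

Abbasi-Yadkori, Y., Lazic, N., Szepesvári, Cs., & Weisz, G. (2019b). Exploration-Enhanced POLITEX. *ArXiv:1908.10479*.

Agarwal, A., Henaff, M., Kakade, S., & Sun, W. (2020a). PC-PG: Policy Cover Directed Exploration for Provable Policy Gradient Learning. *NeurIPS*.

Agarwal, A., Kakade, S., Krishnamurthy, A., & Sun, W. (2020b). FLAMBE: Structural Complexity and Representation Learning of Low Rank MDPs. *NeurIPS*.

Antrobius, D., & Zhang, S. (2026). On the Divergence of Differential Temporal Difference Learning without Local Clocks. *ArXiv:2605.06874*.

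Ash, J. T., Zhang, C., Goel, S., Krishnamurthy, A., & Kakade, S. (2022). Anti-Concentrated Confidence Bonuses for Scalable Exploration. *ICLR*.

Benveniste, A., Métivier, M., & Priouret, P. (1990). *Adaptive Algorithms and Stochastic Approximations.* Springer.

Burda, Y., Edwards, H., Storkey, A., & Klimov, O. (2019). Exploration by Random Network Distillation. *ICLR*.

Cen, S., Cheng, C., Chen, Y., Wei, Y., & Chi, Y. (2022). Fast Global Convergence of Natural Policy Gradient Methods with Entropy Regularization. *Operations Research*.

Hazan, E., Kakade, S., Singh, K., & Van Soest, A. (2019). Provably Efficient Maximum Entropy Exploration. *ICML*.

Hong, K., Chae, W., Zhang, Y., Lee, D., & Tewari, A. (2025). Reinforcement Learning for Infinite-Horizon Average-Reward Linear MDPs via Approximation by Discounted-Reward MDPs. *AISTATS*.

Hu, Y., Ji, Z., & Telgarsky, M. (2022). Actor-Critic Is Implicitly Biased Towards High Entropy Optimal Policies. *ICLR*. Also *ArXiv:2110.11280*.

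Jin, C., Yang, Z., Wang, Z., & Jordan, M. I. (2020). Provably Efficient Reinforcement Learning with Linear Function Approximation. *COLT*.

Ju, C., & Lan, G. (2025). Auto-exploration for Online Reinforcement Learning. *ArXiv:2512.06244*.

Kearns, M., & Singh, S. (2002). Near-Optimal Reinforcement Learning in Polynomial Time. *Machine Learning*.

Liu, Q., Weisz, G., György, A., Jin, C., & Szepesvári, Cs. (2023). Optimistic Natural Policy Gradient: A Simple Efficient Policy Optimization Framework for Online RL. *NeurIPS*.

Liu, R., & Olshevsky, A. (2021). Temporal Difference Learning as Gradient Splitting. *ICML*.

Mutný, M., Janik, T., & Krause, A. (2023). Active Exploration via Experiment Design in Markov Chains. *AISTATS*.

Naik, A., & Sutton, R. S. (2022). Multi-Step Average-Reward Prediction via Differential TD(λ). *RLDM*.

Osband, I., Aslanides, J., & Cassirer, A. (2018). Randomized Prior Functions for Deep Reinforcement Learning. *NeurIPS*.

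Schapire, R. E., & Warmuth, M. K. (1996). On the Worst-Case Analysis of Temporal-Difference Learning Algorithms. *Machine Learning*.

Schweitzer, P. J. (1968). Perturbation Theory and Finite Markov Chains. *Journal of Applied Probability*.

Tsitsiklis, J. N., & Van Roy, B. (1999). Average Cost Temporal-Difference Learning. *Automatica*.

Wan, Y., Naik, A., & Sutton, R. S. (2021). Learning and Planning in Average-Reward Markov Decision Processes. *ICML*.

Wei, C.-Y., Jafarnia-Jahromi, M., Luo, H., & Jain, R. (2021). Learning Infinite-Horizon Average-Reward MDPs with Linear Function Approximation. *AISTATS*.

Zanette, A., & Wainwright, M. J. (2022). Stabilizing Q-learning with Linear Architectures for Provably Efficient Learning. *ICML*.

Zhang, Z., & Xie, Q. (2023). Sharper Model-free Reinforcement Learning for Average-reward Markov Decision Processes. *COLT*. Also *ArXiv:2306.16394*.
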